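# The Optimal Number of Groups in the Block-wise ADMM with Gaussian Back Substitution: Sharp Local Rates for Linear Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise alternating direction method of multipliers with Gaussian back substitution of Fu, He, Wang and Yuan arranges $m$ variables in $t$ groups and updates the members of each group in parallel. We determine how much the choice of groups can accelerate its local convergence on linear and separable piecewise linear convex programs. Suppose that the number of constraints and a condition number of the bases of the constraint matrix are bounded, and fix a correction step size in $(0,1)$. For every such matrix, with balanced groups and the standard proximal parameters, halving the distance to the solution set near a solution takes $\Theta(m/t+t^2)$ iterations. Here the distance is measured in the method's contraction metric, and the worst case is taken over the remaining problem data. Thus $t\asymp m^{1/3}$ gives the order $m^{2/3}$, whereas the sequential scheme needs order $m^2$ and the Jacobian scheme at least order $m$. No grouping or admissible proximal parameters chosen in advance of the objective improve the exponent $2/3$, and neither does any step size rule. For unique, strictly complementary solutions and a fixed step size, the sharp order is $m/t+t$.

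**Key Words:** Alternating direction method of multipliers, Gaussian back substitution, Regrouping, Linear programming, Convergence rate, Lower bound

## 1 Introduction

Our subject is the separable model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^m a_ix_i=b,\ x_i\in X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where each $X_i\subseteq\mathbb R$ is a closed interval, each $\theta_i:\mathbb R\to\mathbb R$ is convex with finitely many linear pieces, and $A=(a_1,\dots,a_m)\in\mathbb R^{\ell\times m}$ has no zero column. We assume that (1.1) is solvable, so that its Lagrangian has a nonempty set $\Omega^*$ of saddle points. The model contains linear programming and basis pursuit. We have in mind a huge $m$ and a moderate $\ell$, as when many agents share a few resources.

The direct extension of the alternating direction method of multipliers (ADMM) to three or more blocks may diverge [3]. One remedy is to follow a sequential sweep by a Gaussian back substitution, which gives the ADMM-GBS [7]. Another is to update in parallel, with proximal coefficients of order $m$ [8, 9, 10].

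Fu, He, Wang and Yuan [5] combined the two. Their block-wise ADMM-GBS sweeps through $t$ groups and updates the $m_r$ variables of group $r$ in parallel, with a proximal coefficient $\tau_r\ge m_r-1$. They proved convergence and $O(1/k)$ rates, and proposed variants with a calculated step size and with linearized subproblems. They expected the smaller proximal coefficients to speed up convergence, and left the choice of $t$ and $m_r$ to the user [5, Remark 3.1].

We find the exact worst-case order of this gain in the local regime. It is governed by the two numbers

$$\nu=\max_r(\tau_r+1),\qquad \Lambda=\sum_{r=1}^t\frac{m_r}{\tau_r+1}.\tag{1.2}$$

For every matrix $A$ and every grouping, the worst-case local halving time, defined in Section 3, has order $\nu+\Lambda^2$. The constants depend only on $\ell$, on a condition number $\chi$ of the bases of $A$, and on the step size $\alpha\in(0,1)$. At unique, strictly complementary solutions the order is $\nu+\Lambda$. For bounded $\ell$ and $\chi$ this gives the following comparison.

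| Scheme | All solutions | Unique, strictly complementary solutions |
|---|---|---|
| Parallel schemes [8, 9, 10] | $\Omega(m)$ | $\Omega(m)$ |
| ADMM-GBS [7] | $\Theta(m^2)$ | $\Theta(m)$ |
| $t$ balanced groups, $\tau_r=m_r-1$ | $\Theta(m/t+t^2)$ | $\Theta(m/t+t)$ |
| Best grouping and proximal coefficients | $\Theta(m^{2/3})$ | $\Theta(m^{1/2})$ |

The lower bound $\nu+\Lambda^2$ comes from an eigenvalue close to the imaginary axis. It therefore limits the asymptotic rate under every step size rule, including the calculated step size of [5].

Linear convergence of two-block ADMM on polyhedral problems is well established [2, 22], and [4, 16] give recent local analyses for conic and linear programs. These results do not address grouping. Hybrid Jacobian and Gauss–Seidel updates for strongly convex problems are studied in [19], where the group size is matched to the number of processors.

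The closest lower bounds are those of Xiao, Xiao and Sun [21], who build on [20]. They prove that unconstrained coordinate descent with back substitution can be slower than randomized coordinate descent by a factor of order $m^2$. For the ADMM-GBS they give experiments and a conjectured comparison with random permutations, which we do not address. We know of no earlier matching bounds in terms of the grouping, and of no proof that an intermediate number of groups beats both extremes by a power of $m$.

Section 2 fixes the notation and collects basic facts. Section 3 states the main results. The upper and lower bounds are proved in Sections 4 and 5, Section 6 treats special cases, and Section 7 concludes.

## 2 Preliminaries

### 2.1 The Block-wise ADMM-GBS

Algorithm 1 of [5] is invariant under rescaling of the individual variables. We may therefore assume that $\|a_i\|=1$ and that parallel columns are equal. Dividing the objective and the multiplier by the penalty parameter, we may also assume that this parameter is $1$.

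Throughout, $\chi\ge1$ is a constant such that

$$\|z\|_1\le\chi\|Az\|\quad\text{whenever the columns }(a_i)_{z_i\ne0}\text{ are linearly independent.}\tag{2.1}$$

For $\ell=1$ one can take $\chi=1$. If the columns come from a fixed finite set, as for integer matrices with $\ell$ rows and bounded entries, then $\chi$ can be chosen independently of $m$.

Let $I_1,\dots,I_t$ be the groups and $m_r=|I_r|$. Write $\mathcal A_r$ and $\boldsymbol x_r$ for the corresponding parts of $A$ and $x$, and $r(i)$ for the group of index $i$. Put $\nu_r=\tau_r+1$. We call the parameters *admissible* if

$$\nu_r\ge m_r\quad\text{or}\quad \nu_r>\|\mathcal A_r\|^2,\qquad r=1,\dots,t.\tag{2.2}$$

These are the conditions of Algorithms 1 and 2 of [5], respectively. Either gives $\nu_r\ge\|\mathcal A_r\|^2\ge1$.

Give index $i$ the *weight* $\omega_i=1/\nu_{r(i)}$, and define

$$\omega(S)=\sum_{i\in S}\omega_i,\qquad W(S)=\sum_{i\in S}\omega_ia_ia_i^T,\qquad u_r(z)=\sum_{s\ge r}\mathcal A_s\boldsymbol z_s .$$

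The total weight is $\Lambda$, and $\nu\Lambda\ge m$. For $S\subseteq I_r$ we have $0\preceq W(S)\preceq I$. Hence a group has weight at most $\ell$, and the copies of one column within a group have weight at most $1$.

Let $f_i$ be the sum of $\theta_i$ and the indicator function of $X_i$. Given $w=(x,\lambda)$, one iteration has two steps.

**Prediction.** For $r=1,\dots,t$, and in parallel for $i\in I_r$, compute

$$q_r=\lambda+b-\sum_{s<r}\mathcal A_s\tilde{\boldsymbol x}_s-u_r(x),\qquad \tilde x_i=\arg\min_\xi\Big\{f_i(\xi)-\xi a_i^Tq_r+\frac{\nu_r}2(\xi-x_i)^2\Big\}.\tag{2.3}$$

**Correction.** With $d=\tilde x-x$ and $e=A\tilde x-b$, the next iterate is

$$T(w)=w-\alpha R(w),\qquad R(w)=(-P^{-1}d,\ e),\tag{2.4}$$

where $(Pz)_1=\boldsymbol z_1$ and $(Pz)_r=\boldsymbol z_r+\nu_r^{-1}\mathcal A_r^Tu_{r+1}(z)$ for $r\ge2$.

This is Algorithm 1 of [5]. For normalized columns and $\alpha=1$ it is also the linearized Algorithm 2. The contraction metric of [5] is

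$$\|w\|_H^2=\|Px\|_E^2+\|\lambda\|^2,\qquad E=\operatorname{diag}(\nu_1I-\mathcal A_1^T\mathcal A_1,\ \nu_2I,\dots,\nu_tI).$$

It is only a seminorm when the first block of $E$ is singular. We have $\|R(w)\|_H^2=\|d\|_E^2+\|e\|^2$, and the Cauchy–Schwarz inequality gives

$$\sum_{i\in S}|z_i|\le\sqrt{\omega(S)}\,\|z\|_E\qquad\text{if }S\cap I_1=\emptyset.\tag{2.5}$$

The predictor is characterized by the conditions $g_i:=a_i^Tq_{r(i)}-d_i/\omega_i\in\partial f_i(\tilde x_i)$. In particular, the zeros of $R$ are exactly the saddle points. Defining $q_{t+1}$ by (2.3) as well, we have

$$q_{r+1}=q_r-\mathcal A_r\boldsymbol d_r,\qquad q_r=\lambda-e+u_r(d),\qquad g=A^Tq_2-P^TEd.\tag{2.6}$$

By the last formula, adding an element of $\ker H$ to $w$ changes neither $\tilde x$ nor $g$.

### 2.2 Some Properties

We need the contraction argument of [5, Section 4] in the form of an identity. Put

$$\Gamma(d,e)=\sum_{r=1}^t\big(\nu_r\|\boldsymbol d_r\|^2-\|\mathcal A_r\boldsymbol d_r\|^2\big)+\|e-u_2(d)\|^2\ge0 .$$

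**Lemma 2.1.** *For any $w$ and $w'$, with primes marking the quantities that belong to $w'$,*

$$\langle w-w',R(w)-R(w')\rangle_H=(\tilde x-\tilde x')^T(g-g')+\tfrac12\|R(w)-R(w')\|_H^2+\tfrac12\Gamma(d-d',e-e').$$

**Proof.** The differences satisfy (2.6) and $e=A\tilde x$, so we denote them by unprimed letters. Since $x=\tilde x-d$, the left side equals

$$-x^TP^TEd+\lambda^Te=d^TEPd+\tilde x^Tg+e^T(\lambda-q_2).$$

Now substitute $\lambda-q_2=e-u_2(d)$ and

$$d^TEPd=\|d\|_E^2+\tfrac12\|u_2(d)\|^2-\tfrac12\sum_{r\ge2}\|\mathcal A_r\boldsymbol d_r\|^2.\qquad\square$$

Subdifferentials are monotone, so $I-R$ is nonexpansive in $\|\cdot\|_H$. Moreover, for $w^*\in\Omega^*$ and $\alpha\ge0$,

$$\|T(w)-w^*\|_H^2\le\|w-w^*\|_H^2-\alpha(2\alpha^*-\alpha)\|R(w)\|_H^2,\qquad \alpha^*=\frac12+\frac{\Gamma(d,e)}{2\|R(w)\|_H^2},\tag{2.7}$$

where $\alpha^*=1/2$ if the denominator vanishes. The calculated step size of [5, Section 7] is $\gamma\alpha^*$ with $\gamma\in(0,2)$.

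For constant $\alpha\in(0,1)$, the Krasnosel'skii–Mann theorem shows that the iterates converge in $\|\cdot\|_H$ to a point with $Ed=0$ and $e=0$. Modulo $\ker H$, this point equals the saddle point $(\tilde x,\lambda)$.

The next lemma contains error bounds of Hoffman's type [12].

**Lemma 2.2.** *Let $K\subseteq\mathbb R^m$ be a product of closed convex cones in $\mathbb R$, with polar $K^\circ$.*

*(a) For $x\in K$ there is $x^*\in K$ with $Ax^*=0$ and $\|x-x^*\|_1\le\chi\|Ax\|$.*

*(b) For $\lambda\in\mathbb R^\ell$ and $g\in K^\circ$ there is $\lambda^*$ with $A^T\lambda^*\in K^\circ$ and $\|\lambda-\lambda^*\|\le\chi\|A^T\lambda-g\|_\infty$.*

*(c) The orthogonal projection $\Pi_V$ onto $V=\operatorname{span}\{a_i:i\in S\}$ satisfies $\|\Pi_Vp\|\le\chi\max_{i\in S}|a_i^Tp|$.*

*(d) The matrix $A$ has at most $N:=(1+\chi)^\ell$ distinct columns.*

**Proof.** (a) Minimize $\|z\|_1$ over all $z$ with $Az=Ax$ and each $z_i$ between $0$ and $x_i$. Put $x^*=x-z$, and suppose $z\neq0$. By minimality, the convex hull of the vectors $\operatorname{sign}(z_i)a_i$ with $z_i\ne0$ does not contain $0$. Its point of least norm lies on a supporting hyperplane that misses $0$. By Carathéodory's theorem, this point is a convex combination of linearly independent signed columns, so its norm is at least $1/\chi$. Since the hull contains $Az/\|z\|_1$, the assertion follows.

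(b) Let $\lambda^*$ be the projection of $\lambda$ onto $(AK)^\circ$. Then $v=\lambda-\lambda^*$ is orthogonal to $\lambda^*$, and $v=Az$ for some $z\in K$ supported on independent columns. Hence

$$\|v\|^2=z^TA^T\lambda\le z^T(A^T\lambda-g)\le\chi\|v\|\,\|A^T\lambda-g\|_\infty.$$

(c) Write $\Pi_Vp=Az$ with $z$ supported on independent columns in $S$, and use $\|\Pi_Vp\|^2=z^TA^Tp$.

(d) Distinct columns are independent, and hence at distance at least $2/\chi$. Compare the volumes of the balls of radius $1/\chi$ around them with that of the ball of radius $1+1/\chi$ around $0$. $\square$

### 2.3 A Local Reformulation

For $K$ as in Lemma 2.2, the *cone problem* is (1.1) with $\theta_i=0$, $X_i=K_i$ and $b=0$. Its map (2.4), denoted by $R_K$, is positively homogeneous. Its set of saddle points is

$$\mathcal S=\{x\in K:Ax=0\}\times\{\lambda:A^T\lambda\in K^\circ\}.$$

Local reduction to such a problem is a standard device; compare [16].

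**Lemma 2.3.** *For each $\bar w\in\Omega^*$ there is a cone $K$ such that, for all sufficiently small $\|w\|_H$,*

$$R(\bar w+w)=R_K(w),\qquad \operatorname{dist}_H(\bar w+w,\Omega^*)=\operatorname{dist}_H(w,\mathcal S).$$

**Proof.** The function $\varphi_i(\xi)=f_i(\bar x_i+\xi)-f_i(\bar x_i)-\xi a_i^T\bar\lambda$ is minimized at $0$. Let $K_i$ be the cone generated by its minimizers. On each side of $0$, the function is locally zero, linear with nonzero slope, or infinite. Thus the graphs of $\partial\varphi_i$ and of the normal cone map of $K_i$ agree near $(0,0)$.

The pair $(\tilde x,g)$ depends continuously on the iterate modulo $\ker H$, and equals $(\bar x,A^T\bar\lambda)$ at $\bar w$. This gives the first identity on an $H$-ball. The zero sets of the two maps then agree on that ball, which gives the second identity on the ball of half the radius. $\square$

For $F\subseteq\{1,\dots,m\}$, let $K^F$ be the subspace of vectors supported in $F$. For this cone, $R$ is linear and the prediction is

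$$d_i=\omega_ia_i^Tq_{r(i)}\quad(i\in F),\qquad \tilde x_i=0\quad(i\notin F).\tag{2.8}$$

Each $K^F$ occurs at the saddle point $(\mathbf 1_F,0)$ of the standard-form linear program

$$\min\Big\{\sum_{i\notin F}x_i\ \Big|\ Ax=A\mathbf 1_F,\ x\ge0\Big\}.\tag{2.9}$$

We call a saddle point *regular* if its cone is $K^F$ and the columns $(a_i)_{i\in F}$ are independent. Equivalently, the saddle point is strictly complementary and the primal solution is unique.

## 3 The Main Results

### 3.1 Matching Bounds

Fix $\alpha\in(0,1]$. The *local halving time* at $\bar w\in\Omega^*$ is the least integer $n\ge1$, or $\infty$ if there is none, such that

$$\operatorname{dist}_H(T^n(w),\Omega^*)\le\tfrac12\operatorname{dist}_H(w,\Omega^*)$$

for all $w$ in some $H$-ball around $\bar w$. Such balls are invariant by (2.7). By Lemma 2.3 and homogeneity, this number is the global halving time of the corresponding cone problem.

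Now fix $A$, the grouping and admissible $\nu_r$. Let $\mathcal N$ be the supremum of the local halving time over all solvable problems (1.1) with matrix $A$ and all their saddle points. Let $\mathcal N_{\rm reg}$ be the supremum over regular saddle points. Put $\Phi=\nu+\Lambda^2$.

**Theorem 3.1.** *There is $c=c(\ell,\chi)>0$ such that, for every $A$ satisfying (2.1), every grouping, all admissible $\nu_r$ and every $\alpha\in(0,1)$,*

$$c\,(\nu+\Lambda^2)\le\mathcal N\le\frac{90\chi^2}{\alpha(1-\alpha)}(\nu+\Lambda^2),\qquad c\,(\nu+\Lambda)\le\mathcal N_{\rm reg}\le\frac{1632\chi^2}{\alpha(1-\alpha)}(\nu+\Lambda).$$

*The lower bounds also hold for $\alpha=1$.*

**Theorem 3.2.** *There is $C_0=C_0(\ell,\chi)$ with the following property. Assume (2.1), (2.2) and $\Phi>C_0$, and put $\rho=(1-C_0/\Phi)^{1/2}$. Then there is a set $F$ such that, on the cone problem for $K^F$, the iteration $w^{k+1}=w^k-\alpha_kR(w^k)$ behaves as follows.*

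*(i) For some $w^0$, every real sequence $\{\alpha_k\}$ gives*

$$\operatorname{dist}_H(w^k,\Omega^*)\ge\rho^k\operatorname{dist}_H(w^0,\Omega^*)>0,\qquad k\ge0 .$$

*For almost every $w^0$, the same holds up to a positive factor independent of $k$ and of $\{\alpha_k\}$.*

*(ii) If $\nu_r>1$ for all $r$ and the step size is constant, then $\limsup_k\|A\tilde x^k-b\|^{1/k}\ge\rho$ for almost every $w^0$.*

*Both assertions also hold for the linear program (2.9), with $w^0$ near $(\mathbf 1_F,0)$, provided that $0\le\alpha_k\le2\alpha_k^*$. This includes the calculated step size and all constant step sizes in $(0,1]$.*

**Corollary 3.3.** *Fix $\ell$, $\chi$ and $\alpha\in(0,1)$. For every $A$ satisfying (2.1), the least value of $\mathcal N$ over all groupings and admissible parameters is $\Theta(m^{2/3})$. The least value of $\mathcal N_{\rm reg}$ is $\Theta(m^{1/2})$. Balanced groups with $\tau_r=m_r-1$ attain these orders for $t=\lceil m^{1/3}\rceil$ and $t=\lceil m^{1/2}\rceil$, respectively.*

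**Proof.** From $\nu\Lambda\ge m$ we get $\nu+\Lambda^2\ge m^{2/3}$ and $\nu+\Lambda\ge2\sqrt m$. If the group sizes differ by at most one and $\nu_r=m_r$, then $\nu=\lceil m/t\rceil$ and $\Lambda=t$. Apply Theorem 3.1. $\square$

**Remark 3.4.** The grouping may depend on $A$, but it is fixed before the remaining data are chosen. The lower bound $c\Lambda$ for $\mathcal N_{\rm reg}$ concerns the time needed to halve the $H$-distance, and we do not claim that it limits the asymptotic rate. Theorem 3.2 does limit the asymptotic rate, in any norm.

### 3.2 An Illustrative Example

The term $\Lambda^2$ has a simple explanation. Take $A=(1,\dots,1)$ and $t$ groups of the same even size, with $\nu_r=m_r$. Let $F$ consist of the first group and half of the last group. Start the other half of the last group at zero, where it stays.

By (2.8), $q_2=0$ and $q_t=u_2-u_t$, where $u_r=u_r(x)$. Since $\mathcal A_r(Pz)_r=u_r(z)$ for $r\ge2$, the correction gives

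$$u_r^+=u_r+\alpha(u_{r+1}-u_r)\quad(2\le r<t),\qquad u_t^+=u_t+\tfrac\alpha2(u_2-u_t).$$

The back substitution moves an error backward by at most one group per iteration, and the forward sweep returns it to the last group. The error thus circulates on a ring.

The roots of $(1-\mu)^{t-2}(1-2\mu)=1$ are eigenvalues of $R$. Taking logarithms and applying Rouché's theorem in the variable $t\mu$ gives a root $\mu=2\pi\mathrm i/t+O(t^{-2})$. For every real $\alpha$,

$$|1-\alpha\mu|\ge|\operatorname{Im}\mu|/|\mu|=1-O(t^{-2}).$$

In this mode $e=-\mu^2u_t/(1-\mu)$, so the constraint violation of the predictor decays equally slowly. Section 5 finds such a mode for an arbitrary matrix and grouping.

## 4 Upper Bounds

By Section 3.1, it suffices to treat cone problems. Write $\varepsilon=\|R(w)\|_H$ and $\sigma=1+\sqrt\nu+\sqrt\Lambda$. The definition of $P$ gives

$$\|Pz\|_E\le\|z\|_E+\sqrt\Lambda\,\max_{r\ge2}\|u_r(z)\|.\tag{4.1}$$

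For $i\in I_r$ we have $g_i=a_i^Tq_{\max\{r,2\}}-(Ed)_i$ and $|(Ed)_i|\le\sqrt\nu\,\|d\|_E$. By (2.5) and (2.6), it follows that

$$\|g-A^T\lambda\|_\infty\le\sigma\varepsilon.\tag{4.2}$$

### 4.1 Convergence Rate at an Arbitrary Solution

**Lemma 4.1.** *On every cone problem, $\operatorname{dist}_H(w,\mathcal S)\le8\chi\sqrt\Phi\,\|R(w)\|_H$.*

**Proof.** We have $\tilde x\in K$ and $g\in K^\circ$. Lemma 2.2 and (4.2) give $(x^*,\lambda^*)\in\mathcal S$ with $\|\tilde x-x^*\|_1\le\chi\varepsilon$ and $\|\lambda-\lambda^*\|\le\chi\sigma\varepsilon$. By (4.1) and (2.5),

$$\|Pd\|_E\le(1+\Lambda)\varepsilon,\qquad\|P(\tilde x-x^*)\|_E\le(\sqrt\nu+\sqrt\Lambda)\chi\varepsilon .$$

The distance is therefore at most $(1+\Lambda+2\chi\sigma)\varepsilon$. Finally, $1+\Lambda\le2\sqrt\Phi$ and $\sigma\le3\sqrt\Phi$. $\square$

Together with (2.7), this gives

$$\operatorname{dist}_H^2(T(w),\mathcal S)\le\Big(1-\frac{\alpha(1-\alpha)}{64\chi^2\Phi}\Big)\operatorname{dist}_H^2(w,\mathcal S).$$

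Since $64\ln4+1<90$, the upper bound for $\mathcal N$ follows.

### 4.2 Convergence Rate at a Regular Solution

Let $K=K^F$, where the columns in $F$ are independent and span $V$. Then $\mathcal S=\{0\}\times V^\perp$, and the linear map $T$ preserves $\mathbb R^m\times V$. It suffices to estimate its powers on this subspace, which we complexify. Inequalities between real quadratic forms remain valid after complexification.

**Lemma 4.2.** *If $|z|=1$, then $\|w\|_H\le M\|(zI-T)w\|_H$ on this subspace, where $M=34\chi^2\sigma^2/(\alpha(1-\alpha))$.*

**Proof.** Write $z=1-\alpha\mu$, $h=(R-\mu I)w$ and $\delta=\|h\|_H$. Then $Tw=zw-\alpha h$, and (2.7) gives

$$\alpha(1-\alpha)\varepsilon^2\le\|w\|_H^2-\|Tw\|_H^2\le2\alpha\delta\|w\|_H.\tag{4.3}$$

Since $g$ vanishes on $F$, Lemma 2.2(c) and (4.2) give $\|\lambda\|\le\chi\sigma\varepsilon$. Applying (2.1) to real and imaginary parts gives $\|\tilde x\|_1\le2\chi\varepsilon$. Averaging the square of (2.1) over all sign vectors on $F$ gives $|F|\le\chi^2$. Hence, by (2.5),

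$$\sum_{i\in F\setminus I_1}|x_i|\le3\chi\varepsilon.$$

We next bound the sums $u_r=u_r(x)$. The vector $y=-d-\mu Px$ is $P$ times the primal part of $h$, so $\|y\|_E\le\delta$. From $z=(1-\alpha)+\alpha(1-\mu)$ we get $|1-\mu|\ge1$. Thus $\eta=\mu/(1-\mu)$ satisfies $|1+\eta|\le1$.

For $r\ge2$ and $i\in I_r\setminus F$ we have $d_i=-x_i$, and so $x_i=\eta\omega_ia_i^Tu_{r+1}+y_i/(1-\mu)$. Therefore

$$u_r=\big(I+\eta W(I_r\setminus F)\big)u_{r+1}+\frac1{1-\mu}\sum_{i\in I_r\setminus F}a_iy_i+\sum_{i\in I_r\cap F}a_ix_i .$$

The matrix multiplying $u_{r+1}$ is normal, with eigenvalues on the segment from $1$ to $1+\eta$. Its norm is thus at most $1$. Starting from $u_{t+1}=0$, we obtain $\|u_r\|\le\sqrt\Lambda\,\delta+3\chi\varepsilon$ for $r\ge2$.

Also $\|x\|_E\le\varepsilon+2\chi\sqrt\nu\,\varepsilon$. Now (4.1) and (4.3) yield

$$\|w\|_H\le4\chi\sigma\varepsilon+\Lambda\delta\le\frac12\|w\|_H+\frac{16\chi^2\sigma^2}{1-\alpha}\delta+\Lambda\delta .$$

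Since $\Lambda\le\sigma^2$ and $\|(zI-T)w\|_H=\alpha\delta$, the lemma follows. $\square$

We turn this into a decay estimate by the cutoff argument behind the Gearhart–Prüss theorem; see [11]. Put $c_k=\min\{k,2n-k\}$ and $v(z)=\sum_{k=0}^{2n}c_kz^{-k}T^kw$. Then

$$(zI-T)v(z)=\sum_{k=0}^{2n-1}(c_{k+1}-c_k)z^{-k}T^{k+1}w .$$

The sequence $\|T^kw\|_H$ is nonincreasing. Lemma 4.2 and Parseval's identity therefore give

$$\tfrac23n^3\|T^{2n}w\|_H^2\le\sum_{k=0}^{2n}c_k^2\|T^kw\|_H^2\le2nM^2\|w\|_H^2 .$$

The halving time is thus at most $2\lceil2\sqrt3M\rceil\le8M$. Since $\sigma^2\le6(\nu+\Lambda)$, this proves the upper bound for $\mathcal N_{\rm reg}$.

## 5 Lower Bounds

In this section $K=K^F$. Thus $R$ is linear and $\mathcal S=\ker R$.

### 5.1 Slow Eigenvalues

**Lemma 5.1.** *Let $\mu$ be a nonreal eigenvalue of $R$, and let $\rho=|\operatorname{Im}\mu|/|\mu|$. Then assertion (i) of Theorem 3.2 holds with this $\rho$. If $W(I_r\cap F)\prec I$ for all $r$, the conclusion of (ii) also holds for every constant step size.*

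**Proof.** We have $|1-\alpha\mu|\ge\rho$ for every real $\alpha$. Choose a nonzero complex-valued linear functional $\phi$ with $\phi(Rw)=\mu\phi(w)$. Then $|\phi(w^k)|\ge\rho^k|\phi(w^0)|$.

The map $R$ is zero on $\mathcal S$ and is the identity on $\ker H$. Hence $\phi$ vanishes on both spaces. We can normalize it so that $|\phi(w)|\le\operatorname{dist}_H(w,\mathcal S)$ for real $w$, with equality at some point where both sides are positive. Since $\phi(w^0)\neq0$ for almost every $w^0$, assertion (i) follows.

For (ii), let $v=(x,\lambda)$ be an eigenvector for $\mu$. We claim that its residual $e$ is nonzero. Otherwise $\lambda=e/\mu=0$ and $q_{t+1}=0$.

Suppose that $q_{r+1}=0$ and $\boldsymbol x_s=0$ for all $s>r$. The eigenvalue equation gives $\boldsymbol d_r=-\mu\boldsymbol x_r$. For $i\in I_r\setminus F$ we also have $d_i=-x_i$, so $d_i=0$. Hence

$$0=q_{r+1}=(I-W(I_r\cap F))q_r .$$

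This forces $q_r=0$, and then $\boldsymbol d_r=\boldsymbol x_r=0$. Backward induction gives $v=0$, a contradiction.

The real starting points with $\limsup_k\|e^k\|^{1/k}<\rho$ form a linear subspace. By the claim, it cannot contain both $\operatorname{Re}v$ and $\operatorname{Im}v$. It therefore has measure zero. $\square$

A large proximal coefficient produces a slow rotation, of the kind known for Douglas–Rachford splitting on subspaces [1].

**Lemma 5.2.** *Let $\nu_r=\nu>1$ and $F=\{i\}$ with $i\in I_r$. Then $R$ has the eigenvalue $\mu=(1+\mathrm i\sqrt{\nu-1})/\nu$, for which $(\operatorname{Re}\mu)^2/|\mu|^2=1/\nu$.*

**Proof.** Consider the points with $\lambda=pa_i$ whose coordinates in $I_r\cup\dots\cup I_t$, other than $x_i$, vanish. At these points $d_i=(p-x_i)/\nu$ and $e=(x_i+d_i)a_i$. They form an invariant subspace, and $R$ acts on the pair $(x_i,p)$ by the matrix

$$\frac1\nu\begin{pmatrix}1&-1\\ \nu-1&1\end{pmatrix}.\qquad\square$$

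### 5.2 Two Estimates along Consecutive Groups

When $\Lambda$ is large, we shall choose $F$ so that the inverse of $R$, on a suitable space, has large norm but bounded symmetric part. The next two lemmas provide these two properties.

A *run* is a union of consecutive groups among $I_2,\dots,I_t$. A column is *heavy* in a run $J$ if its copies in $J$ have total weight at least $1$. Let $V(J)$ be the span of the heavy columns. By Lemma 2.2(d) and (2.5),

$$\sum_{i\in J,\ a_i\notin V(J)}|d_i|\le\sqrt N\,\|d\|_E.\tag{5.1}$$

We also use an elementary cutting rule. Consider a finite sequence of numbers in $[0,L]$ with sum $\Sigma\ge8L$. Cutting greedily, we can divide it into three consecutive parts with sums at least $\Sigma/4$, or into four consecutive parts with sums at least $\Sigma/8$.

**Lemma 5.3.** *If a run $J$ is disjoint from $F$ and $\omega(J)\ge8N$, then some $w$ satisfies*

$$\operatorname{dist}_H(w,\mathcal S)\ge\frac{\omega(J)}{16N}\|Rw\|_H>0 .$$

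**Proof.** The copies of some column $a$ have total weight $\Sigma\ge\omega(J)/N$ in $J$. Cut them, at group boundaries, into consecutive sets $S_1,\dots,S_4$ of weight at least $\Sigma/8$. Let $\pi^j$ have the entries $\omega_i/\omega(S_j)$ on $S_j$ and vanish elsewhere. Put

$$x=\pi^4-\pi^2,\qquad y=\pi^3-\pi^1,\qquad w=(x,0).$$

Then $\|x\|_E^2$ and $\|y\|_E^2$ are at most $16/\Sigma$. We have $u_r(x)=0$ for every group outside $J$, so $\tilde x=0$ satisfies (2.8). Thus $d=-x$, $e=0$ and $\|Rw\|_H=\|x\|_E$.

Let $(x^*,\lambda^*)\in\mathcal S$. Since $x^*$ vanishes on $J$, the vector $u_{r+1}(x^*)$ is the same for all groups in $J$. As $\sum_iy_i=0$ and the supports of $x$ and $y$ are disjoint,

$$y^TEP(x-x^*)=\sum_iy_i\,a^Tu_{r(i)+1}(x)=1 .$$

Here we used that $a^Tu_{r(i)+1}(x)$ equals $0$ on $S_1$ and $1$ on $S_3$. It follows that

$$\operatorname{dist}_H(w,\mathcal S)\ge\frac1{\|y\|_E}\ge\frac\Sigma{16}\|x\|_E.\qquad\square$$

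The second lemma is related to displacement bounds for products of projections [6, 14]. Like those bounds, it is proved by induction, here on a dimension.

**Lemma 5.4.** *Let $J=I_{r_0}\cup\dots\cup I_{r_1}$ be a run and $V=V(J)$. Suppose that*

$$\|d\|_E\le\delta,\qquad\sum_{i\in J}\omega_i(a_i^Tq_{r(i)})^2\le\delta^2.\tag{5.2}$$

*Then $\|\Pi_Vq_{r_0}\|$, $\|\Pi_Vq_{r_1+1}\|$ and $\|q_{r_1+1}-q_{r_0}\|$ are at most $C_1\delta$, where $C_1$ depends only on $\ell$ and $\chi$.*

**Proof.** Define the increasing sequence

$$\kappa_0=\sqrt N,\qquad \kappa_j=2\chi(1+\kappa_{j-1})+2+2\sqrt N .$$

We prove the three bounds with constant $\kappa_j$ by induction on $j=\dim V$, and then take $C_1=\kappa_\ell$. By (2.6) and (5.1),

$$\|\Pi_{V^\perp}(q_{r_1+1}-q_{r_0})\|\le\sqrt N\,\delta.\tag{5.3}$$

This settles $j=0$.

For $j\ge1$, let $J'$ be the shortest initial run of $J$ with $V(J')=V$. If $a$ is heavy in $J'$, then (5.2) gives a group $I_s\subseteq J'$ with $|a^Tq_s|\le\delta$. The possibly empty run $I_{r_0}\cup\dots\cup I_{s-1}$ satisfies (5.2), and its heavy columns span a proper subspace of $V$. By induction, $\|q_s-q_{r_0}\|\le\kappa_{j-1}\delta$. Lemma 2.2(c) now gives

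$$\|\Pi_Vq_{r_0}\|\le\chi(1+\kappa_{j-1})\delta.\tag{5.4}$$

For $r_0\le s\le r_1+1$ put $p_s=\Pi_Vq_s$. Then $p_{s+1}=p_s-v_s-l_s$ for $s\le r_1$, where

$$v_s=\sum_{i\in I_s,\ a_i\in V}a_id_i,\qquad l_s=\Pi_V\sum_{i\in I_s,\ a_i\notin V}a_id_i .$$

By (5.1), $\sum_s\|l_s\|\le\sqrt N\,\delta$. Let $\gamma_s=2|q_s^Tv_s|+\|v_s\|^2$. The Cauchy–Schwarz inequality, (5.2) and $\|v_s\|^2\le\nu_s\|\boldsymbol d_s\|^2$ give $\sum_s\gamma_s\le3\delta^2$. Moreover,

$$\|p_{s+1}\|\le\sqrt{\|p_s\|^2+\gamma_s}+\|l_s\| .$$

The function $\xi\mapsto\sqrt{\xi^2+\gamma_s}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Iterating the last inequality therefore yields

$$\|p_{r_1+1}\|\le\sqrt{\|p_{r_0}\|^2+3\delta^2}+\sqrt N\,\delta\le\|p_{r_0}\|+(2+\sqrt N)\delta .$$

Together with (5.3) and (5.4), this completes the induction. $\square$

### 5.3 A Slow Eigenvalue for Every Matrix and Grouping

**Theorem 5.5.** *There is $C_0=C_0(\ell,\chi)\ge2$ such that, whenever $\Phi>C_0$, some set $F$ gives $R$ a nonreal eigenvalue $\mu$ with*

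$$(\operatorname{Re}\mu)^2\le\frac{C_0}\Phi|\mu|^2.\tag{5.5}$$

*This set satisfies $W(I_r\cap F)\prec I$ for every $r$ with $\nu_r>1$.*

**Proof.** If $\nu\ge\Lambda^2$, use Lemma 5.2. Otherwise $\Lambda^2>\Phi/2$ and $m\le\nu\Lambda\le\Lambda^3$. By increasing $C_0$, we may assume that $\Lambda$ exceeds any given constant depending on $\ell$ and $\chi$.

*Step 1: the choice of $F$.* Start with $J=I_2\cup\dots\cup I_t$, whose weight is at least $\Lambda-\ell\ge\Lambda/2$. Cut $J$ into three consecutive runs $J_1,J_2,J_3$, each of weight at least $\omega(J)/4$. If $V(J_1)$ or $V(J_3)$ is a proper subspace of $V(J)$, replace $J$ by that run and repeat.

There are at most $\ell$ replacements, so the cutting rule applies throughout when $\Lambda$ is large. At the end,

$$V(J_1)=V(J_3)=V(J)=:V,\qquad\omega(J_2)\ge4^{-\ell-2}\Lambda .$$

Obtain $F$ from $J_1\cup J_3$ by deleting one index from each group that consists of two or more copies of a single column.

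We check the last assertion of the theorem. It is immediate if $\|\mathcal A_r\|^2<\nu_r$. If $\|\mathcal A_r\|^2=\nu_r>1$, then (2.2) forces $\|\mathcal A_r\|^2=m_r\ge2$. All columns of the group are then equal, and $F$ omits at least one of them. So the assertion holds in this case too.

*Step 2: removing the other groups.* The points whose coordinates after $J$ vanish form an invariant subspace of $R$. We have $\tilde x_i=0$ before $J$, and $P$ is upper triangular. On this subspace, the $(x_J,\lambda)$-part of $Rw$ therefore depends only on $(x_J,\lambda)$.

The induced map is (2.4) for the problem with an empty first group followed by the groups of $J$. Its eigenvalues are eigenvalues of $R$. We pass to this problem and keep the notation. Lemmas 2.1, 5.3 and 5.4 still apply, since their proofs allow $I_1=\emptyset$. Now $H$ is positive definite.

*Step 3: the symmetric part of the inverse is bounded.* Let $w$ be arbitrary and $\varepsilon=\|Rw\|_H$. Each deleted index has a copy in $F$ within the same group. Hence, by (2.8),

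$$\sum_{i\in J_1\cup J_3}\omega_i(a_i^Tq_{r(i)})^2\le2\sum_{i\in F}d_i^2/\omega_i\le2\varepsilon^2 .$$

Lemma 5.4 thus applies to $J_1$ and to $J_3$ with $\delta=2\varepsilon$.

The vector $Ad$ is the value of $q$ at the start of $J_1$ minus its value after $J_3$. Its component in $V$ has norm at most $4C_1\varepsilon$. By (5.1) applied to $J$, its component in $V^\perp$ has norm at most $\sqrt N\varepsilon$. Since $u_2(d)=Ad$, we get

$$\Gamma(d,e)\le\big(1+(1+4C_1+\sqrt N)^2\big)\varepsilon^2 .$$

For $w^*\in\mathcal S$, the vector $\tilde x-x^*$ vanishes off $F$, and $g-A^T\lambda^*$ vanishes on $F$. Lemma 2.1 therefore gives

$$\langle w-w^*,Rw\rangle_H=\tfrac12\big(\varepsilon^2+\Gamma(d,e)\big)\in[0,C_2\varepsilon^2],\tag{5.6}$$

where $C_2=C_2(\ell,\chi)$. The value does not depend on $w^*$, so the range of $R$ is $H$-orthogonal to $\mathcal S=\ker R$. Thus $R$ maps $\mathcal S^\perp$ bijectively onto itself. Let $Y$ be the inverse of this restriction. With adjoints and norms taken in the $H$-inner product, (5.6) gives

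$$\|Y+Y^*\|\le2C_2 .$$

*Step 4: the inverse has a large eigenvalue.* Lemma 5.3, applied to $J_2$, gives $\|Y\|\ge c_1\Lambda$ with $c_1=4^{-\ell-4}/N$. Since $Y$ need not be normal, we use triangular truncation, as in Kahan [13].

Let $n\le m+\ell$ be the dimension of $\mathcal S^\perp$. In a complex orthonormal Schur basis, write $Y=\Delta+U$ with $\Delta$ diagonal and $U$ strictly upper triangular. Then $U$ is the strictly upper triangular part of $Y+Y^*$.

Bisecting the index set repeatedly writes $U$ as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $Y+Y^*$ that occupy disjoint rows and disjoint columns, so each has norm at most $2C_2$. For large $\Lambda$, it follows that

$$\|\Delta\|\ge c_1\Lambda-2C_2\lceil\log_2(\Lambda^3+\ell)\rceil\ge c_1\Lambda/2 .$$

Thus $Y$ has an eigenvalue $\xi$ with $|\xi|\ge c_1\Lambda/2$. By Step 3, $|\operatorname{Re}\xi|\le C_2$. The eigenvalue $\mu=1/\xi$ of $R$ satisfies

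$$\frac{(\operatorname{Re}\mu)^2}{|\mu|^2}=\frac{(\operatorname{Re}\xi)^2}{|\xi|^2}\le\frac{8C_2^2}{c_1^2\Phi}.$$

Taking $C_0\ge8C_2^2/c_1^2$ gives (5.5). Since $\Phi>C_0$, the eigenvalue is nonreal. $\square$

### 5.4 Proofs of the Main Lower Bounds

**Proof of Theorem 3.2.** For the cone problem, combine Theorem 5.5 and Lemma 5.1. For (2.9), inequality (2.7) shows that step sizes in $[0,2\alpha_k^*]$ keep the iterates in the ball of Lemma 2.3. The assertions therefore carry over. $\square$

**Proof of the lower bounds in Theorem 3.1.** If $\Phi>C_0$, Theorem 3.2 shows that a halving time $n$ for (2.9) at $(\mathbf 1_F,0)$ must satisfy $(1-C_0/\Phi)^n\le1/4$. Bernoulli's inequality gives $n\ge3\Phi/(4C_0)$. If $\Phi\le C_0$, use $\mathcal N\ge1$.

A set $F$ with one element gives a regular saddle point. Lemmas 5.1 and 5.2 thus yield

$$\mathcal N_{\rm reg}\ge3\nu/4,\tag{5.7}$$

which is trivial when $\nu=1$.

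Finally, suppose that $\Lambda\ge\ell+8N$. Take $F=\{i\}$ with $i\in I_1$, and let $w$ be given by Lemma 5.3 for $J=I_2\cup\dots\cup I_t$. Since $\|RT^kw\|_H=\|T^kRw\|_H\le\|Rw\|_H$, we have

$$\operatorname{dist}_H(T^nw,\mathcal S)\ge\operatorname{dist}_H(w,\mathcal S)-n\|Rw\|_H .$$

Hence $\mathcal N_{\rm reg}\ge(\Lambda-\ell)/(32N)$. Together with (5.7), which suffices by itself for smaller $\Lambda$, this gives $\mathcal N_{\rm reg}\ge c(\nu+\Lambda)$. $\square$

## 6 Some Special Cases

In this section $\ell$ and $\chi$ are fixed. Unless stated otherwise, so is $\alpha\in(0,1)$.

### 6.1 The Sequential and Parallel Schemes

The ADMM-GBS [7] has $t=m$ and $\nu_r=1$. Thus $\mathcal N=\Theta(m^2)$ and $\mathcal N_{\rm reg}=\Theta(m)$. It needs no proximal term to converge, yet a large one accelerates it in the worst case. Indeed, the choice $\nu_r=m^{2/3}$ gives $\Lambda=m^{1/3}$, and hence $\mathcal N=\Theta(m^{2/3})$.

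For $t\le2$ we have $P=I$. With $\alpha=1$, the iteration is then the proximal Jacobian scheme [9], the splitting method [8], or the split two-group ADMM [10]. In these schemes $\nu_r\ge m_r$, so $\nu\ge m/2$. By (5.7), $\mathcal N\ge\mathcal N_{\rm reg}\ge3m/8$.

### 6.2 A Limited Number of Work Stations

Suppose that each of $p$ work stations solves one scalar subproblem per round, and count only these rounds. A prediction takes $\sum_r\lceil m_r/p\rceil$ rounds. This number lies between $\max\{t,m/p\}$ and $t+m/p$.

We have $t\nu\ge\sum_r\|\mathcal A_r\|^2\ge m/\ell$ and $\Phi\ge m^{2/3}$. By Theorem 3.1, every admissible choice therefore needs

$$\Omega\big(m+m^{5/3}/p\big)$$

rounds per local halving in the worst case. Balanced groups with $t=\lceil m^{1/3}\rceil$ and $\nu_r=m_r$ attain this order for every $p$ simultaneously. More than $m^{2/3}$ work stations can gain only a constant factor.

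### 6.3 A Version with an Anchor

Theorem 3.2 concerns steps along the correction direction. Other modifications can do better. Since $I-R$ is nonexpansive, consider Halpern's iteration

$$w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\big(w^k-R(w^k)\big).$$

Lieder's theorem [15], applied modulo $\ker H$, gives $\|R(w^k)\|_H\le2\operatorname{dist}_H(w^0,\Omega^*)/(k+1)$. The iterates stay in every $H$-ball that is centered at a saddle point and contains $w^0$. By Lemma 4.1, the distance is locally halved after $\lceil32\chi\sqrt\Phi\rceil$ iterations.

Restarting at that point, as [17] does for the primal-dual hybrid gradient method, gives $O(m^{1/3})$ iterations per halving with the same $\lceil m^{1/3}\rceil$ groups.

## 7 Conclusions

For piecewise linear programs with boundedly many constraints and well-conditioned bases, two effects determine the worst-case local speed of the block-wise ADMM-GBS. Large groups require large proximal coefficients, which cost order $\nu$ iterations per halving. Many lightly regularized groups let an error circulate between the forward sweep and the back substitution, which costs order $\Lambda^2$. Both effects occur for every constraint matrix in the class. They balance at about $m^{1/3}$ groups, and no step size rule improves the resulting order $m^{2/3}$.

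The analysis does not bound the time needed to reach the local regime. The constants in the lower bounds deteriorate exponentially with $\ell$. The sharp dependence on $\ell$, and the best grouping for objectives that are not piecewise linear, are not determined here.
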